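\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{KL}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The price of log-concavity for PAC-Bayesian estimation\\ in sparse additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best rate that a Gibbs posterior can reach in a sparse additive model when its prior is log-concave. With $s$ active covariates among $p\gg n$, the usual nonparametric rate is evaluated at the effective sample size $n\sqrt{s/p}$. For fixed $s$, consistency is thus possible exactly when $p=o(n^2)$. The lower bound covers all log-concave priors, including those that depend on the design, and mixtures need $p^{(1-o(1))s}$ components to recover the minimax rate. In the Gaussian sequence model we characterize, up to a logarithm, the optimal log-concave risk of every solid orthosymmetric class, for posterior draws and for posterior means. Exact rates follow for additive and Besov classes.
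\end{abstract}

\tableofcontents

\section{Introduction}

Sparse additive models are among the few nonparametric models that remain estimable when covariates far outnumber observations. If the regression function is a sum of $s$ univariate functions of smoothness $r$, acting on $s$ unknown covariates out of $p$, the minimax excess risk is of order $sn^{-2r/(2r+1)}+s\log(p/s)/n$ (Stone, 1985; Koltchinskii and Yuan, 2010; Raskutti, Wainwright and Yu, 2012). On well-conditioned designs this rate is reached by convex programs.

Guedj and Alquier (2013) reached it, up to a logarithm, with a Gibbs posterior. Their prior first draws a model, then draws the coefficients uniformly in an $\ell^1$-ball. It is a mixture of a huge number of log-concave distributions, and the posterior has to be explored by a trans-dimensional Markov chain. They single out the balance between statistical and computational performance as a central difficulty, and contrast their situation with that of the Lasso, which is convex. Guarantees for sampling such mixtures have since been obtained in linear models, under conditions on the design (Yang, Wainwright and Jordan, 2016; Montanari and Wu, 2024; Kumar, Sarkar, Tian and Zhu, 2025).

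The Bayesian counterpart of convexity is log-concavity. Under quadratic loss, a log-concave prior gives a log-concave posterior for every data set, and general polynomial-time samplers apply (Lov\'asz and Vempala, 2007). We ask how much accuracy survives this restriction, and how many log-concave components are needed to lose nothing.

Earlier answers concern particular families. The i.i.d.\ Laplace posterior does not contract at the sparse minimax rate (Castillo, Schmidt-Hieber and van der Vaart, 2015), unless the temperature is made very low (Dalalyan, Grappin and Paris, 2018). Gaussian priors are limited by the risk of linear estimators (Giordano, Ray and Schmidt-Hieber, 2022; Agapiou and Wang, 2024). Log-concave priors are not subject to that limit: Laplace priors are minimax over sufficiently smooth Besov classes on which linear estimators are not (Agapiou, Dashti and Helin, 2021; Agapiou and Wang, 2024). The known barriers for convex penalties concern the posterior mode, and involve ill-conditioned designs or constant factors (Zhang, Wainwright and Jordan, 2017; Celentano and Montanari, 2022). A related conflict between sampling and risk bounds is reported for neural networks by McDonald and Barron (2024). We know of no earlier result identifying the best rate over all log-concave priors.

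We obtain three such results. First, in the additive model with $p\gg n$, the optimal rate is the usual one with $n$ replaced by $n\sqrt{s/p}$, up to constants. Second, a mixture that recovers the minimax rate needs essentially one component for each possible support. Third, in the sequence model, independent Laplace priors are optimal among all log-concave priors up to a logarithm, for every solid orthosymmetric parameter set. This plays the role that the theory of Donoho, Liu and MacGibbon (1990) plays for linear estimators. It also separates the randomized and the aggregated estimator, for which Guedj and Alquier obtain identical bounds. The first pays a factor $(p/s)^{1/2}$ in sample size, and the second pays $(p/s)^{1/3}$.

The mechanism is the following. The posterior under one signal must give a mass that is not too small to the neighborhood of each competing signal. Log-concavity then forces mass onto the segments leading to these signals, which inflates the variance of every inactive coordinate. The counting argument that quantifies this is related to the proof of the dual Sudakov inequality, and to the packing bounds for centroid bodies of Mendelson, Milman and Paouris (2019).

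Section~\ref{S:main} states the results for additive regression. Section~\ref{S:seq} treats the sequence model, and Section~\ref{S:ex} computes examples. All proofs are gathered in Section~\ref{S:proofs}.

\section{PAC-Bayesian prediction with log-concave priors}\label{S:main}

We observe $Y_i=\psi^\star(\X_i)+\xi_i$ for $i=1,\dots,n$, under the following assumption.
\begin{itemize}
\item[(\textbf{A1})] The pairs $(\X_i,\xi_i)$ are i.i.d., with a law that does not depend on $\psi^\star$. The vector $\X_1$ is uniform on $(-1,1)^p$, $\E[\xi_1|\X_1]=0$, and $\E[|\xi_1|^k|\X_1]\le k!\,\sigma^2L^{k-2}/2$ for all $k\ge2$.
\end{itemize}
The design is deliberately benign, so that the lower bounds owe nothing to collinearity. Set
\[
R(\psi)=\E[Y_1-\psi(\X_1)]^2,\qquad R_n(\psi)=\frac1n\sum_{i=1}^n[Y_i-\psi(\X_i)]^2 .
\]
The excess risk $R(\psi)-R(\psi^\star)$ is the squared $\mathrm L^2$ distance between $\psi$ and $\psi^\star$.

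Let $e_{2l-1}(t)=\sqrt2\cos(\pi lt)$ and $e_{2l}(t)=\sqrt2\sin(\pi lt)$. The functions $\mathbf x\mapsto e_l(x_j)$ are centered and orthonormal. Write $\psi_\theta(\mathbf x)=\sum_{j,l}\theta_{jl}e_l(x_j)$. For $1\le s\le p$, $r\ge1$ and $Q>0$, the sparse additive Sobolev class is
\[
\mathcal A=\Big\{\psi_\theta:\ \#\{j:\theta_{j\cdot}\ne0\}\le s,\quad \max_j\sum_{l\ge1}l^{2r}\theta_{jl}^2\le Q^2\Big\}.
\]
Our upper bound uses the boundedness condition of Guedj and Alquier (2013).
\begin{itemize}
\item[(\textbf{A2})] $sQ\le C$.
\end{itemize}
Rates are expressed through the function
\[
\Phi(u)=s\,\min\Big\{Q^2,\ Q^{\frac2{2r+1}}u^{\frac{2r}{2r+1}}\Big\}.
\]

For a prior $\pi$ and an inverse temperature $\delta>0$, the Gibbs posterior is
\[
\rho_\delta(\dd\psi)\propto\exp[-\delta R_n(\psi)]\,\pi(\dd\psi).
\]
A draw from $\rho_\delta$ is the \emph{randomized} estimator, and the mean of $\rho_\delta$ is the \emph{aggregated} estimator. Bayesian and PAC-Bayesian theory both prescribe $\delta\asymp n$. With such a $\delta$, Theorem~2.2 of Guedj and Alquier gives, for fixed $s$ and $Q$, an excess risk of order $\Phi(\log(n)/n)+s\log(p/s)/n$.

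A probability $\pi$ on a finite-dimensional vector space is \emph{log-concave} if
\begin{equation}\label{eq:lc}
\pi\big((1-t)A+tB\big)\ge\pi(A)^{1-t}\pi(B)^t
\end{equation}
for all compact sets $A,B$ and all $t\in(0,1)$. A \emph{log-concave prior} is such a probability on any finite-dimensional space of bounded measurable functions on $(-1,1)^p$. These functions need not be additive. The prior may depend on $n,p,s,r,Q,\delta$, and measurably on $\X_1,\dots,\X_n$, but not on the responses. Gaussian, Laplace, group Lasso, elastic net and total variation priors are examples, as is the uniform law on any convex body. The proofs only use the joint law of finitely many values and coefficients of $\psi$, so they also cover process priors for which these laws are log-concave.

\begin{theo}\label{T:lower}
Let \textup{(A1)} hold. There is $c>0$, depending only on $r$, with the following property. For every $\delta>0$ and every log-concave prior, there is $\psi^\star\in\mathcal A$ such that, with probability at least $1/10$,
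\[
\rho_\delta\Big\{\psi:\ R(\psi)-R(\psi^\star)\ge c\,\Phi\Big(\frac{\sqrt{p/s}}{\delta}\Big)\Big\}\ge\frac13 .
\]
\end{theo}

The dependence on $p$ is polynomial instead of logarithmic. It persists when the noise vanishes. Removing it by cooling requires $\delta\gtrsim n\sqrt{p/s}$, far outside the range of the PAC-Bayesian inequalities.

The bound is attained by a smoothed Laplace prior. Put $\kappa=\sqrt{p/s}$. If $Q^2\le\kappa/n$, let $\pi^\circ$ be the point mass at zero. Otherwise set
\[
m=\big\lceil(nQ^2/\kappa)^{1/(2r+1)}\big\rceil,\qquad\lambda=\sqrt{n\kappa},
\]
and let $\pi^\circ$ be the law of $\psi_\theta$ when the $\theta_{jl}$, $j\le p$, $l\le m$, are independent with density proportional to $\exp(-\sqrt{1+\lambda^2t^2})$.

\begin{theo}\label{T:upper}
Let \textup{(A1)} and \textup{(A2)} hold, and let $\delta=\beta n/2$ with $\beta>0$. There are $\D$ and $n_0$, depending only on $\sigma,L,C,\beta$, with the following property. If $n\ge n_0$, $p\ge n\log n$ and $\psi^\star\in\mathcal A$, then with probability at least $1-1/n$ the Gibbs posterior of $\pi^\circ$ satisfies
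\[
\int R(\psi)\rho_\delta(\dd\psi)-R(\psi^\star)\le\D\,\Phi\Big(\frac{\sqrt{p/s}}{n}\Big).
\]
\end{theo}

For fixed $s$ and $Q$, the optimal rate over log-concave priors is therefore
\[
\min\Big\{1,\ \big(\sqrt p/n\big)^{\frac{2r}{2r+1}}\Big\}.
\]
Log-concave priors do work well beyond $p=n$, and they all fail at $p\asymp n^2$. The optimal $\lambda$ is polynomially larger than the Lasso calibration $\sqrt{n\log p}$.

We next allow several components. Take $N$ log-concave priors, and form their Gibbs posteriors at deterministic inverse temperatures not exceeding $\delta$. An \emph{$N$-component posterior} is any convex combination $\hat\rho$ of these $N$ distributions, with weights that may depend on the whole sample. This includes the posterior of a mixture prior, and selection by cross-validation or empirical Bayes.

\begin{theo}\label{T:mix}
Let \textup{(A1)} hold. Let $\omega\in(0,1/2]$, $\kappa\ge1$ and $m=\lceil(\delta Q^2/\kappa)^{1/(2r+1)}\rceil$. Suppose that
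\[
N\le\min\Big\{\Big(\frac p{s\kappa^2}\Big)^{(1-\omega)s},\ 2^{\omega sm/8}\Big\}.
\]
For every $N$-component posterior there is $\psi^\star\in\mathcal A$ such that, with probability at least $1/10$,
\[
\hat\rho\big\{\psi:\ R(\psi)-R(\psi^\star)\ge c\,\omega^2\,\Phi(\kappa/\delta)\big\}\ge\frac13 ,
\]
where $c>0$ depends only on $r$.
\end{theo}

To read this, fix $s,r,Q$, take $\delta\asymp n$, and let $p\ge n$ grow polynomially. If $N\le p^{(1-2\omega)s}$, the theorem applies for large $n$ with $\kappa=n^{\omega/4}$, and the minimax rate is missed by a power of $n$. Matching the rate of Guedj and Alquier thus requires $N\ge p^{(1-o(1))s}$, which is the number of supports to first order in the exponent. This is a statement about the structure of the prior. It does not assert that a Markov chain on such a mixture is slow.

\section{Randomized and aggregated estimators}\label{S:seq}

A posterior may be too diffuse and still have an accurate mean. We compare the two estimators in the sequence model
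\[
Y_i=\theta_i+n^{-1/2}Z_i,\qquad i\in I,
\]
where the $Z_i$ are independent standard Gaussian variables. The set $I$ is finite, and no constant depends on its size. We write $|\cdot|$ for the Euclidean norm. Let $\pi(\cdot|Y)$ be the ordinary posterior and $\bar\theta_\pi$ its mean. For $\Theta\subset\R^I$, define
\[
\mathcal R_1(\Theta)=\inf_\pi\sup_{\theta\in\Theta}\E_\theta\int|\theta'-\theta|^2\pi(\dd\theta'|Y),\qquad
\mathcal R_2(\Theta)=\inf_\pi\sup_{\theta\in\Theta}\E_\theta|\bar\theta_\pi-\theta|^2,
\]
where both infima run over all log-concave probabilities on $\R^I$.

A nonempty set $\Theta$ is \emph{solid orthosymmetric} if $\theta\in\Theta$ and $|\theta_i'|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$. It need not be convex. For $b\in\{1,2\}$, let
\begin{equation}\label{eq:U}
U_b=\inf_{t\in[1,\infty]^I}\Big\{\sum_it_i^{-2b}+\sup\big\{|x|^2:\ x\in\sqrt n\,\Theta,\ |x_i|\le t_i\text{ for all }i\big\}\Big\}.
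\end{equation}
Let $U_b^\flat\le U_b$ be the same quantity with the supremum restricted to \emph{flat} vectors, whose nonzero entries all have the same modulus.

\begin{theo}\label{T:seq}
There are universal constants $c,\D>0$ such that, for every solid orthosymmetric $\Theta$ and $b\in\{1,2\}$,
\[
c\,\max\Big\{U_b^\flat,\ \frac{U_b}{\log(2+U_b)}\Big\}\le n\,\mathcal R_b(\Theta)\le\D\,U_b .
\]
The upper bound is achieved by priors with independent Laplace coordinates, some of which may be degenerate at zero.
\end{theo}

In \eqref{eq:U}, $t_i$ is the level below which coordinate $i$ goes undetected, and the supremum is the largest signal that can hide below these levels. Keeping a coordinate ready to react at level $t$ costs $t^{-2}$ for a posterior draw and $t^{-4}$ for the posterior mean. For the posterior mode, soft thresholding makes this cost exponentially small in $t^2$.

\section{Examples}\label{S:ex}

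In the two main examples the logarithm of Theorem~\ref{T:seq} disappears.

\begin{theo}\label{T:add}
Let $\Theta$ be the set of coefficient arrays of $\mathcal A$, truncated at a frequency $K\ge1+(nQ^2)^{1/(2r+1)}$. For all $1\le s\le p$, up to constants depending only on $r$,
\[
\mathcal R_1(\Theta)\asymp\Phi\Big(\frac{(p/s)^{1/2}}n\Big),\qquad
\mathcal R_2(\Theta)\asymp\Phi\Big(\frac{(p/s)^{1/3}}n\Big).
\]
\end{theo}

Aggregation thus brings a polynomial gain, but leaves a polynomial loss. We prove the lower bound for the aggregated estimator only in the sequence model. Its optimal rate under a random design with $p\gg n$ remains open.

Sparsity may also occur inside the expansion of one function. Let $0<q<2$, $\gamma=1/q-1/2$ and $\alpha>\gamma$. Consider the Besov body
\[
\Theta_q^\alpha=\Big\{\theta:\ \sum_{l=0}^J2^{lq(\alpha-\gamma)}\sum_{k=1}^{2^l}|\theta_{lk}|^q\le1\Big\},\qquad J\ge\frac{\log_2n}{2(\alpha-\gamma)}.
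\]
Its minimax rate is $n^{-2\alpha/(2\alpha+1)}$. For linear estimators, $\alpha$ is replaced by $\alpha-\gamma$ (Donoho and Johnstone, 1998).

\begin{theo}\label{T:besov}
Let $b\in\{1,2\}$ and $\alpha_b=\min\{\alpha,(b+1)(\alpha-\gamma)\}$. As $n\to\infty$, up to constants depending only on $\alpha$ and $q$,
\[
\mathcal R_b(\Theta_q^\alpha)\asymp n^{-\frac{2\alpha_b}{2\alpha_b+1}}\times
\begin{cases}
(\log n)^{\frac{2-q}{2-q+2b}}&\text{if }\alpha=(1+1/b)\gamma,\\
1&\text{otherwise.}
\end{cases}
\]
\end{theo}

For $q=1$, some log-concave posterior is minimax if and only if $\alpha>1$, and some log-concave posterior mean is minimax if and only if $\alpha>3/4$. A smoothness restriction is therefore unavoidable in the positive results on Laplace priors quoted in the introduction.

Images behave similarly. Among the $P=4^l$ bivariate Haar functions of one level and orientation, any $\sqrt P$ of them, with coefficients of modulus at most $P^{-1/2}$, add up to a function whose supremum and total variation are bounded by a constant. Apply Lemma~\ref{L:flat} below with $P\asymp n^{(2b+2)/(2b+3)}$. Over bounded images of bounded variation, this gives $\mathcal R_1\gtrsim n^{-2/5}$ and $\mathcal R_2\gtrsim n^{-3/7}$. The minimax rate is $n^{-1/2}$ up to logarithms (del \'Alamo, Li and Munk, 2021). Neither the total variation prior nor any other log-concave prior reaches it.

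\section{Proofs}\label{S:proofs}

We use the following classical facts.
\begin{itemize}
\item A probability is log-concave if and only if it has a log-concave density on the affine hull of its support. Linear images of log-concave probabilities are log-concave, and so are marginals of log-concave functions (Pr\'ekopa, 1973; Borell, 1974).
\item \emph{Borell's lemma.} If $\nu$ is log-concave and $\nu\{|x-x_0|\le u\}\ge2/3$, then $\int|x-x_0|^2\dd\nu\le\D_0u^2$, where $\D_0$ is universal.
\item \emph{The inequality of Brascamp and Lieb (1976).} If $\nu\propto e^{-V}$ with $\nabla^2V\succ0$, then $\Cov_\nu\preceq\int(\nabla^2V)^{-1}\dd\nu$. If $V-\beta|\cdot|^2/2$ is convex, possibly nonsmooth or infinite, then $\Cov_\nu\preceq\beta^{-1}\mathrm{Id}$.
\end{itemize}
The Kullback--Leibler divergence is denoted by $\K$. The constants $c,\D$ may change from line to line.

The first lemma says that a log-concave posterior cannot move quickly with the data.

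\begin{lemma}\label{L:stab}
Let $\pi$ be a log-concave law of a pair $(f,\theta)\in\R^n\times\R^d$. For $y\in\R^n$, let $\nu_y\propto\exp(-\beta|y-f|^2/2)\,\pi$. Then $\nu_y$ is log-concave, $\Cov_{\nu_y}(f)\preceq\beta^{-1}\mathrm{Id}$, and
\[
\K(\nu_{y'},\nu_y)\le\beta|y-y'|^2/2 .
\]
\end{lemma}

\begin{proof}
The first claim follows from the description by densities. The law of $f$ under $\nu_y$ is a log-concave law multiplied by $\exp(-\beta|y-f|^2/2)$. The Brascamp--Lieb inequality on its affine hull gives the second claim. Finally, $F(y)=\log\int\exp(\beta\langle y,f\rangle-\beta|f|^2/2)\dd\pi$ has Hessian $\beta^2\Cov_{\nu_y}(f)\preceq\beta\,\mathrm{Id}$, and
\[
\K(\nu_{y'},\nu_y)=F(y)-F(y')-\langle\nabla F(y'),y-y'\rangle.\qedhere
\]
\end{proof}

The next lemma is the core of all the lower bounds.

\begin{lemma}\label{L:count}
Let $k\ge1$, $a>0$ and $\kappa\ge1$. Let $\nu$ be a log-concave probability on $\R^k$ such that, for some $x_0$,
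\[
\int|x-x_0|^2\dd\nu\le k\Big(\frac a{1600\kappa}\Big)^2 .
\]
Let $E$ be the set of $\varepsilon\in\{-1,1\}^k$ for which some probability $\nu_\varepsilon$ satisfies
\[
\K(\nu_\varepsilon,\nu)\le\kappa k\quad\text{and}\quad\int|x-a\varepsilon|^2\dd\nu_\varepsilon\le\frac{ka^2}{200}.
\]
Then $\#E\le2^{3k/4}$.
\end{lemma}

\begin{proof}
Put $t=1/(40\kappa)$. Let $A$ be the closed ball with center $x_0$ and radius $ta\sqrt k/4$. Let $B_\varepsilon$ be the closed ball with center $a\varepsilon$ and radius $a\sqrt k/10$. By Markov's inequality, $\nu(A)\ge0.99$, and $\nu_\varepsilon(B_\varepsilon)\ge1/2$ for $\varepsilon\in E$. The data processing inequality gives
\[
\kappa k\ge\nu_\varepsilon(B_\varepsilon)\log\frac1{\nu(B_\varepsilon)}-\log2,
\]
so $\nu(B_\varepsilon)\ge e^{-4\kappa k}$. By \eqref{eq:lc}, the set $C_\varepsilon=(1-t)A+tB_\varepsilon$ satisfies
\[
\nu(C_\varepsilon)\ge0.99\,e^{-k/10}.
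\]

This set lies in the ball with center $(1-t)x_0+ta\varepsilon$ and radius $0.35\,ta\sqrt k$. If $\varepsilon$ and $\varepsilon'$ differ in more than $k/8$ places, the two centers are more than $ta\sqrt{k/2}>0.7\,ta\sqrt k$ apart. Then $C_\varepsilon$ and $C_{\varepsilon'}$ are disjoint.

A maximal subset of $E$ with pairwise Hamming distances above $k/8$ therefore has at most $e^{k/10}/0.99$ elements. The Hamming balls of radius $k/8$ around its elements cover $E$. Each has at most $2^{0.544k}$ points, by the entropy bound on binomial sums. Hence $\#E\le2^{0.544k}e^{k/10}/0.99\le2^{3k/4}$.
\end{proof}

The upper bounds rest on a one-dimensional computation.

\begin{lemma}\label{L:one}
Let $\varphi(t)$ be $|t|$ or $\sqrt{1+t^2}$. Let $W$ satisfy $W(0)=W'(0)=0$ and $0\le W''\le v\le1$. Suppose that $T$ has density proportional to $\exp[-\varphi(t)+ut-W(t)]$, and put $x=\E T$ and $z=\E\varphi'(T)$. With universal constants:
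\begin{itemize}
\item[(i)] if $|u|\le1/2$, then $\E e^{|T|/4}\le\D$ and $xz\ge cx^2-\D v^2$;
\item[(ii)] if $|u|>1/2$ and $v\le c$, then $xz\ge0$ and $|z|\ge0.4$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $|u|\le1/2$. The unnormalized density is at most $e^{-|t|/2}$ everywhere, and at least $e^{-3}$ on $[-1,1]$. This proves the exponential moment bound, and shows that the density of $T$ is bounded.

Let $M(u)$ be the mean of $T$ when $W=0$. Then $M(0)=0$, and $M'(u)$ is the variance of $T$, which lies in $[c,\D]$ by the preceding bounds. Since $0\le1-e^{-W(t)}\le vt^2/2$, we have $|x-M(u)|\le\D v$. Integration by parts gives $z=u-\E W'(T)$, so $|z-u|\le\D v$. It follows that $xz\ge cu^2-\D v^2$ and $x^2\le\D(u^2+v^2)$. This proves (i).

For fixed $W$, both $x$ and $z$ are nondecreasing in $u$, because $t$ and $\varphi'(t)$ are nondecreasing. At $u=1/2$ we have $x\ge c-\D v$ and $z\ge1/2-\D v$. This proves (ii) for $u>1/2$, and the other case is symmetric.
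\end{proof}

\begin{proof}[Proof of Theorems~\ref{T:lower} and \ref{T:mix}]
Theorem~\ref{T:lower} is the case $N=1$, $\omega=1/2$, $\kappa=\sqrt{p/s}$ of Theorem~\ref{T:mix}, which we now prove. Set
\[
k=sm,\qquad h=\lceil\omega s\rceil,\qquad k'=hm\ge\omega k,\qquad a^2=\frac{\omega Q^2}{400\,m^{2r+1}},\qquad\eta=10^{-10}\omega .
\]
The choice of $m$ ensures that
\begin{equation}\label{eq:a}
400\,\delta a^2\le\omega\kappa,\qquad ka^2\ge\frac{\omega\,4^{-r}}{400}\,\Phi(\kappa/\delta).
\end{equation}

Draw $\theta\in\R^{p\times m}$ independently of the design and the noise, as follows. Choose a uniform subset $S\subset\{1,\dots,p\}$ of size $s$. Fill the rows in $S$ with independent uniform signs times $a$, and the other rows with zeros. Then $\psi_\theta\in\mathcal A$. Let $X$ be the $n\times pm$ matrix with entries $e_l(X_{ij})$. Under $\psi^\star=\psi_\theta$ the response vector is $X\theta+\xi$.

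Condition on the design and the noise, and fix one of the $N$ components. Let $\nu^\theta$ be the law of the coefficients $(\langle\psi,e_l(x_j)\rangle)_{j\le p,\,l\le m}$ under its Gibbs posterior, when the response is $X\theta+\xi$. We apply Lemma~\ref{L:stab} with $f=(\psi(\X_i))_i$ and $\beta\le2\delta/n$. It shows that $\nu^\theta$ is log-concave, and that $\K(\nu^\theta,\nu^{\theta^0})\le(\delta/n)|X(\theta-\theta^0)|^2$. Let $G$ be the set of values of $\theta$ such that
\[
|X\theta|^2\le100\,nka^2\quad\text{and}\quad\int|x-\theta|^2\nu^\theta(\dd x)\le\eta ka^2 .
\]
We bound the conditional probability of $G$. Assume that $G$ is nonempty, fix $\theta^0\in G$, and write $\nu=\nu^{\theta^0}$. By \eqref{eq:a},
\begin{equation}\label{eq:kl}
\K(\nu^\theta,\nu)\le400\,\delta ka^2\le\kappa k'\qquad\text{for all }\theta\in G.
\end{equation}
Call row $j$ \emph{wide} if $\int|x_{j\cdot}-\theta^0_{j\cdot}|^2\dd\nu>m(a/1600\kappa)^2$. Since $\theta^0\in G$, the number of wide rows is at most
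\[
\eta s(1600\kappa)^2\le s\kappa^2/2500 .
\]

Suppose first that $S$ contains $h$ rows that are not wide. Apply Lemma~\ref{L:count} to the marginals on the $k'$ coordinates of the first $h$ such rows. Its hypotheses hold by \eqref{eq:kl}, and because $\eta k\le k'/200$. Given $S$, the probability that $\theta\in G$ is thus at most $2^{-k'/4}$.

Otherwise $S$ contains at least $u=s-h+1$ wide rows, and $u>(1-\omega)s\ge s/2$. The assumption on $N$ implies $s\kappa^2\le p$. So this case has probability at most
\[
2^s\Big(\frac{s\kappa^2}{2500\,p}\Big)^u\le\frac{(2/50)^s}{N}\le\frac{0.04}N .
\]

We also have $N2^{-k'/4}\le2^{-1/4}$. This is clear if $N=1$. If $N\ge2$, then $N\le2^{k'/8}$ gives $N2^{-k'/4}\le1/N$. Hence $\theta$ belongs to at least one of the $N$ sets $G$ with probability at most $2^{-1/4}+0.04<0.89$.

Since $\E|X\theta|^2=nka^2$, the first condition in the definition of $G$ fails with probability at most $0.01$. Therefore, with probability at least $1/10$, every component satisfies $\int|x-\theta|^2\dd\nu^\theta>\eta ka^2$. By averaging, the same holds for some fixed value of $\theta$.

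On this event, Borell's lemma shows that every component gives mass at least $1/3$ to $\{|x-\theta|^2\ge\eta ka^2/\D_0\}$. So does any convex combination of the components. By Bessel's inequality, $|x-\theta|^2$ is at most the excess risk. We conclude with \eqref{eq:a}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
Here the constants depend on $\sigma,L,C,\beta$, and $n$ is large in terms of these. If $Q^2\le\kappa/n$, the excess risk of the zero function is at most $sQ^2=\Phi(\kappa/n)$. Assume from now on that $Q^2>\kappa/n$. Put $k=sm$ and $d=pm=k\kappa^2$. Then
\begin{equation}\label{eq:sizes}
k\le2C\sqrt{n/\kappa},\qquad\frac d{\lambda^2}=\frac{k\kappa}n\le2\Phi(\kappa/n)\le2C^2 .
\end{equation}
In particular $s\le2C\sqrt n$, so $\kappa\ge cn^{1/4}$. Also $\kappa\le C^2n$, so $\log d\le\D\log n$.

Let $\theta^\star\in\R^d$ collect the coefficients of $\psi^\star$ with $l\le m$. It is supported in a set $S$ of $k$ coordinates. The remainder $\psi^\star-\psi_{\theta^\star}$ is orthogonal to the $d$ dictionary functions. It is bounded by $2C$, and its squared norm is at most $sQ^2m^{-2r}\le k\kappa/n$. It is therefore enough to prove that
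\begin{equation}\label{eq:goal}
\int|\theta-\theta^\star|^2\dd\rho_\delta\le\D k\kappa/n .
\end{equation}

\emph{Step 1: a good event.} Let $X$ be the $n\times d$ design matrix, with columns $X_1,\dots,X_d$. Put $\Gamma=X^\top X/n$ and $\zeta=Y-X\theta^\star$. With probability at least $1-1/n$,
\begin{equation}\label{eq:event}
\begin{gathered}
\max_{i,i'}|\Gamma_{ii'}-\mathbf 1_{i=i'}|\le\mu:=\D\sqrt{\log(n)/n},\qquad\max_i|X_i^\top\zeta|\le\D\sqrt{n\log n},\\
|\zeta|^2\le\D n,\qquad\|X\|_{\mathrm{op}}^2\le10d .
\end{gathered}
\end{equation}
The first three bounds follow from the inequalities of Hoeffding, Bernstein and Chebyshev. Note that $\mu k\to0$ by \eqref{eq:sizes}.

For the fourth bound, write $XX^\top=\sum_{j\le p}B_j$, grouping the columns by covariate. The matrices $B_j$ are independent and positive semidefinite, with mean $m\,\mathrm{Id}$. The first bound implies $\|B_j\|_{\mathrm{op}}\le n(1+m\mu)\le2n$. The matrix Chernoff inequality (Tropp, 2012) gives
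\[
\mathbb P\Big(\Big\|\sum_jB_j\mathbf 1_{\|B_j\|_{\mathrm{op}}\le2n}\Big\|_{\mathrm{op}}>10d\Big)\le n\exp\Big(\frac{(e-1)d-10d}{2n}\Big)\le n^{-3},
\]
because $d\ge n\log n$. From now on the data satisfy \eqref{eq:event}, and expectations refer to the posterior.

\emph{Step 2: the posterior mean.} Let $\varphi(t)=\sqrt{1+t^2}$ and
\[
\Delta=\E\theta-\theta^\star,\qquad z_i=\E\varphi'(\lambda\theta_i),\qquad w=\beta X^\top\zeta/\lambda .
\]
By \eqref{eq:event}, $\max_i|w_i|\le0.1$ and $|w|^2\le\D dn/\lambda^2=\D k\kappa$. The gradient of the log-posterior has mean zero, so
\begin{equation}\label{eq:kkt}
\beta X^\top X\Delta=\lambda(w-z).
\end{equation}

The marginal density of $\lambda\theta_i$ has the form in Lemma~\ref{L:one}, for some $u_i$ and $W_i$, with $v=2\beta/\kappa$. Indeed, $W_i$ is convex by Pr\'ekopa's theorem. Differentiating under the integral shows that $W_i''$ equals $\beta|X_i|^2/\lambda^2$ minus a conditional variance, and $|X_i|^2\le2n$.

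Let $A=\{i\notin S:|u_i|>1/2\}$ and $T=S\cup A$. For $i\notin S$ we have $\lambda\Delta_i=\E[\lambda\theta_i]$. Hence $|z_i|\le1$ and Lemma~\ref{L:one} yield
\[
\lambda\Delta_i(w_i-z_i)\le
\begin{cases}
1.1\,\lambda|\Delta_i|&\text{if }i\in S,\\
-0.3\,\lambda|\Delta_i|&\text{if }i\in A,\\
-c\lambda^2\Delta_i^2+\D(w_i^2+v^2)&\text{if }i\notin T.
\end{cases}
\]
Take the inner product of \eqref{eq:kkt} with $\Delta$. Since $dv^2=4\beta^2k$, we obtain
\[
|X\Delta|^2+\lambda\|\Delta_T\|_1+\lambda^2|\Delta_{T^c}|^2\le\D(\lambda\|\Delta_S\|_1+k\kappa).
\]
Define $x\ge0$ by $n|\Delta_T|^2=k\kappa x^2$, so that $\lambda\|\Delta_S\|_1\le k\kappa x$. By \eqref{eq:sizes} and \eqref{eq:event}, $|X\Delta_{T^c}|^2\le20C^2\lambda^2|\Delta_{T^c}|^2$. Therefore
\[
|X\Delta|^2+|X\Delta_T|^2+\lambda\|\Delta_T\|_1\le\D k\kappa(1+x).
\]
On the other hand, $|X\Delta_T|^2\ge n|\Delta_T|^2-n\mu\|\Delta_T\|_1^2$. These two inequalities give
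\[
x^2\le\D(1+x)+\D\mu k(1+x)^2 .
\]
As $\mu k\to0$, it follows that $x\le\D$. Thus
\begin{equation}\label{eq:mean}
|\Delta_T|^2\le\D k\kappa/n,\qquad|X\Delta|^2\le\D k\kappa .
\end{equation}

\emph{Step 3: the size of $T$.} For $i\in A$, \eqref{eq:kkt} gives $\beta|X_i^\top X\Delta|\ge0.3\lambda$. If $A'\subset A$ has at most $1/(2\mu)$ elements, then $\|\Gamma_{A'A'}\|_{\mathrm{op}}\le3/2$, and so
\[
0.09\,\lambda^2\,\#A'\le\tfrac32\beta^2n|X\Delta|^2\le\D\lambda^2k .
\]
Since $\mu k\to0$, this forces $\#A\le\D k$. In particular $\mu\,\#T\le1/2$ and $\Gamma_{TT}\succeq\mathrm{Id}/2$.

\emph{Step 4: the posterior spread.} Lemma~\ref{L:one}(i) gives
\begin{equation}\label{eq:null}
\sum_{i\notin T}\E\theta_i^2\le\D d/\lambda^2=\D k\kappa/n .
\end{equation}
For the other coordinates, use the identity
\[
\Gamma_{TT}\theta_T=X_T^\top X\theta/n-\Gamma_{TT^c}\theta_{T^c}.
\]
By Lemma~\ref{L:stab}, $\Var(X_i^\top X\theta/n)\le2/(\beta n)$. The Hessian of minus the log-posterior dominates the diagonal matrix with entries $\lambda^2\varphi''(\lambda\theta_i)$. So for $i\in T$, the Brascamp--Lieb inequality and Lemma~\ref{L:one}(i) give
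\[
\Var\Big(\sum_{i'\notin T}\Gamma_{ii'}\theta_{i'}\Big)\le\frac{\mu^2}{\lambda^2}\sum_{i'\notin T}\E(1+\lambda^2\theta_{i'}^2)^{3/2}\le\D\mu^2\frac d{\lambda^2}.
\]
Hence $\sum_{i\in T}\Var(\theta_i)\le\D k(1/n+\mu^2d/\lambda^2)\le\D k\kappa/n$. Together with \eqref{eq:mean} and \eqref{eq:null}, this proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:seq}]
By rescaling we may take $n=1$. Write $\nu_y$ for the posterior and $\bar\theta(y)$ for its mean. For a log-concave prior, $\partial_i\bar\theta_i(y)=\Var_{\nu_y}(\theta_i)\le1$ by Lemma~\ref{L:stab}.

\emph{Upper bound.} Consider one coordinate, with prior density proportional to $e^{-t|\theta|}$ and $1\le t<\infty$. The function $\bar\theta$ is odd, so $|\bar\theta(y)|\le|y|$. Integration by parts gives $|\bar\theta(y)-y|\le t$. If $|y|\le t/2$, Lemma~\ref{L:one}(i) applies to $t\theta$ with $u=y/t$ and $v=t^{-2}$. In this range $\Var_{\nu_y}(\theta)\le\D t^{-2}$, and hence $|\bar\theta(y)|\le\D|y|t^{-2}$.

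If $|\theta|\ge t/4$, both risks are at most $2t^2+3\le\D\min(\theta^2,t^2)$. If $|\theta|<t/4$, then $|Y|>t/2$ implies $|Z|>t/4$ and $|Y|\le2|Z|$. Gaussian tail bounds then give
\[
\E\bar\theta(Y)^2\le\D(\theta^2+t^{-4}),\qquad\E\Var_{\nu_Y}(\theta)\le\D t^{-2}.
\]
In all cases, the risk defining $\mathcal R_b$ is at most $\D\{t^{-2b}+\min(\theta^2,t^2)\}$. This also holds for $t=\infty$, with the point mass at zero. Take the product of such priors and sum over the coordinates. The vector $(\min(|\theta_i|,t_i))_i$ belongs to $\Theta$, so $\mathcal R_b\le\D U_b$.

\emph{Lower bound.} Fix a log-concave prior. Let $\mathcal R<\infty$ be its maximal risk over $\Theta$, for the loss defining $\mathcal R_b$. For both values of $b$, the maximal risk of $\bar\theta$ is at most $\mathcal R$. Put $\tau_i^2=\E\Var_{\nu_Z}(\theta_i)$. Since $0\in\Theta$,
\begin{equation}\label{eq:tau}
\sum_i\tau_i^{2b}\le\mathcal R .
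\end{equation}
This is immediate for $b=1$. For $b=2$, Gaussian integration by parts gives $\E\bar\theta_i(Z)^2\ge(\E Z_i\bar\theta_i(Z))^2=\tau_i^4$. Set
\[
t_i=\max\{1,\ 1/(16000\,\tau_i)\},
\]
so that $\sum_it_i^{-2b}\le\D\mathcal R$ by \eqref{eq:tau}. We bound $|x|^2$ for $x\in\Theta$ with $|x_i|\le t_i$ for all $i$, in three cases.

First let $\max_i|x_i|\le20$. Give the entries of $x$ independent uniform signs. The Bayes risk is a sum of two-point Bayes risks, the $i$-th being at least $cx_i^2$. Hence $|x|^2\le\D\mathcal R$.

Next let $x$ be flat, with modulus $a\ge20$ on a set $A$ of size $k$. Then $\tau_i\le1/(16000a)$ on $A$. By Markov's inequality, with probability at least $0.99$ the noise $Z$ satisfies
\[
\sum_{i\in A}\Var_{\nu_Z}(\theta_i)\le k/(1600a)^2 .
\]
Let $\varepsilon$ be a uniform sign vector supported on $A$. Lemma~\ref{L:stab} gives $\K(\nu_{a\varepsilon+Z},\nu_Z)\le a^2k$. If $|\bar\theta(a\varepsilon+Z)-a\varepsilon|^2\le ka^2/400$, then the second moment of $\nu_{a\varepsilon+Z}$ around $a\varepsilon$, on the coordinates in $A$, is at most $ka^2/400+k\le ka^2/200$. Lemma~\ref{L:count} with $\kappa=a^2$ shows that, for $Z$ as above, this happens for a fraction at most $2^{-1/4}$ of the signs. So the error of $\bar\theta$ exceeds $ka^2/400$ with probability at least $0.99(1-2^{-1/4})$. Again $|x|^2=ka^2\le\D\mathcal R$. These two cases prove $U_b^\flat\le\D\mathcal R$.

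Finally, split a general $x$ into its entries of modulus at most $20$ and the layers
\[
A_l=\{i:\ a_l<|x_i|\le2a_l\},\qquad a_l=20\cdot2^l,\quad l\ge0 .
\]
The first part and each flat vector $a_l\mathbf 1_{A_l}$ belong to $\Theta$ and satisfy the constraints. So each part has squared norm at most $\D\mathcal R$, and $A_l$ is empty unless $a_l^2\le\D\mathcal R$. Hence $U_b\le\D\mathcal R\log(2+\mathcal R)$. Either $\mathcal R\ge U_b$, or this inequality gives $\mathcal R\ge cU_b/\log(2+U_b)$.
\end{proof}

\begin{lemma}\label{L:flat}
Let $\Theta$ be solid orthosymmetric. Consider a family of sets of size $k$, contained in a set of $P$ coordinates and covering each of them equally often. If $a\mathbf 1_A\in\sqrt n\,\Theta$ for every $A$ in the family, then
\[
U_b^\flat\ge\frac k2\min\big\{a^2,(P/k)^{1/(b+1)}\big\}.
\]
\end{lemma}

\begin{proof}
By solidity we may assume that $a^2\le(P/k)^{1/(b+1)}$. Fix $t$. If $t_i<a$ for at least half of the $P$ coordinates, then $\sum_it_i^{-2b}\ge Pa^{-2b}/2\ge ka^2/2$. Otherwise some set in the family contains at least $k/2$ coordinates with $t_i\ge a$. The flat vector of modulus $a$ on these coordinates has squared norm at least $ka^2/2$.
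\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:add}]
Put $\kappa=(p/s)^{1/(b+1)}$ and $m=\lfloor(nQ^2/\kappa)^{1/(2r+1)}\rfloor$. Choose $t_{jl}=\sqrt\kappa$ for $l\le m$, and $t_{jl}=\infty$ otherwise. Since $p\kappa^{-b}=s\kappa$,
\[
U_b\le2sm\kappa+snQ^2(m+1)^{-2r}\le3n\,\Phi(\kappa/n).
\]
Conversely, apply Lemma~\ref{L:flat} to the sets $S\times\{1,\dots,m+1\}$ with $\#S=s$, and to $a^2=nQ^2(m+1)^{-2r-1}\le\kappa$. This gives
\[
U_b^\flat\ge\tfrac12snQ^2(m+1)^{-2r}\ge\tfrac12\,4^{-r}n\,\Phi(\kappa/n).
\]
Theorem~\ref{T:seq} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:besov}]
Put $g=\alpha-\gamma$ and $R_l=\sqrt n\,2^{-lg}$. The set $\sqrt n\,\Theta_q^\alpha$ is described by $\sum_{l,k}|x_{lk}/R_l|^q\le1$. For $T\ge n^{1/(2\alpha+1)}$, define
\[
\mathcal L=\{l:\ 2^l\ge T,\ R_l^2>T\},\qquad a_l=(T/R_l^q)^{1/(2-q)},\qquad V(T)=\sum_{l\in\mathcal L}2^la_l^{-2b}.
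\]
All levels in $\mathcal L$ are at most $J$. For $l\in\mathcal L$ we have $R_l^q\le T^{q(\alpha+1/2-g)}=T$, so $1\le a_l\le R_l$. We claim that
\begin{equation}\label{eq:V}
\tfrac12\min\{T,V(T)\}\le U_b^\flat\le U_b\le5T+V(T).
\end{equation}

For the upper bound, take the threshold $1$ on levels with $2^l<T$, the threshold $a_l$ on $\mathcal L$, and $\infty$ elsewhere. The levels of the first kind hold fewer than $2T$ coordinates, and contribute at most $4T$ to \eqref{eq:U}. On the other levels, every admissible $x$ satisfies $x_{lk}^2\le T|x_{lk}/R_l|^q$. These levels contribute at most $T+V(T)$.

For the lower bound, fix any thresholds. Suppose that on some level $l\in\mathcal L$ at least half of them are at least $a_l$. Put the value $a_l$ on $\lfloor(R_l/a_l)^q\rfloor$ of those coordinates, or on all of them if there are fewer. This gives an admissible flat vector of squared norm at least $\min(T/2,2^{l-1})=T/2$. If there is no such level, then $\sum_it_i^{-2b}\ge V(T)/2$. This proves \eqref{eq:V}.

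It remains to choose $T$ with $V(T)\asymp T$. We have
\[
V(T)=n^{\frac b{2\gamma}}\,T^{-\frac b{q\gamma}}\sum_{T\le2^l<(n/T)^{1/(2g)}}2^{l(1-bg/\gamma)} .
\]
\begin{itemize}
\item If $bg>\gamma$, the first term dominates, and we take $T=n^{1/(2\alpha+1)}$.
\item If $bg<\gamma$, the last term dominates and $V(T)\asymp(n/T)^{1/(2g)}T^{-b}$. We take $T=n^{1/(2(b+1)g+1)}$.
\item If $bg=\gamma$, all terms are equal, and we take $T=n^{1/(2\alpha+1)}(\log n)^{(2-q)/(2-q+2b)}$.
\end{itemize}
In each case $T\ge n^{1/(2\alpha+1)}$, the number of terms is of order $\log n$, and $V(T)\asymp T$. By \eqref{eq:V} and Theorem~\ref{T:seq}, $\mathcal R_b\asymp T/n$.
\end{proof}

\section*{References}
\begingroup\small\parindent=0pt\parskip=2pt

Agapiou, S., Dashti, M. and Helin, T. (2021). Rates of contraction of posterior distributions based on $p$-exponential priors. \emph{Bernoulli} 27.

Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30.

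Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43.

Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.} 50.

Dalalyan, A., Grappin, E. and Paris, Q. (2018). On the exponentially weighted aggregate with the Laplace prior. \emph{Ann. Statist.} 46.

del \'Alamo, M., Li, H. and Munk, A. (2021). Frame-constrained total variation regularization for white noise regression. \emph{Ann. Statist.} 49.

Donoho, D. and Johnstone, I. (1998). Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.} 26.

Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18.

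Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. \emph{NeurIPS}.

Guedj, B. and Alquier, P. (2013). PAC-Bayesian estimation and prediction in sparse additive models. \emph{Electron. J. Stat.} 7, 264--291.

Koltchinskii, V. and Yuan, M. (2010). Sparsity in multiple kernel learning. \emph{Ann. Statist.} 38.

Kumar, S., Sarkar, P., Tian, K. and Zhu, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30.

McDonald, C. and Barron, A. (2024). Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667.

Mendelson, S., Milman, E. and Paouris, G. (2019). Generalized dual Sudakov minoration via dimension-reduction: a program. \emph{Studia Math.} 244.

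Montanari, A. and Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

Raskutti, G., Wainwright, M. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13.

Stone, C. (1985). Additive regression and other nonparametric models. \emph{Ann. Statist.} 13.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.

Yang, Y., Wainwright, M. and Jordan, M. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.} 44.

Zhang, Y., Wainwright, M. and Jordan, M. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11.

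\endgroup
\end{document}
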